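# Stein Moment Matching with Random Fourier Features Is Exponentially Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang (2018) showed that a fixed point of Stein variational gradient descent (SVGD) that matches $m$ bounded random features has kernelized Stein discrepancy $O(m^{-1/2}\log^{3/2}m)$. We determine the true rate for their motivating example, the random Fourier features of the Gaussian kernel, in any fixed dimension $d$. For dissipative targets on $\mathbb R^d$ and particles within distance $cm^{1/d}$ of the origin, the discrepancy is at most $\exp(-cm^{1/d})$. On bounded domains it is at most $\exp(-cm^{1/d}\log m)$. The score need not be bounded, and both exponents are optimal up to constants. We also study the rank condition on which moment matching rests. For the standard Gaussian target, the least number of particles with which such a fixed point can satisfy it is $\exp(\Theta(m^{1/d}))$. For a compactly supported target, polynomially many particles suffice, and SVGD has attracting fixed points whose error decays faster than any power of the particle number.

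## 1 Introduction

Much of probabilistic inference consists in replacing a density $p$, known up to normalization, by a finite set of representative points. Stein variational gradient descent (Liu and Wang, 2016) produces such points by iterating
$$x_i\leftarrow x_i+\frac{\varepsilon}{n}\sum_{j=1}^n\big[\nabla\log p(x_j)\,k(x_j,x_i)+\nabla_{x_j}k(x_j,x_i)\big],\qquad i=1,\dots,n,$$
where $k$ is a positive definite kernel. Since the particles interact, one may hope that they do better than independent samples.

The available guarantees in kernelized Stein discrepancy (KSD) stop at the Monte Carlo order. Along the trajectory, Shi and Mackey (2023) obtained the rate $(\log\log n)^{-1/2}$. Banerjee et al. (2024) improved it to $n^{-1/2}$ for time averages, and the preprint arXiv:2612.41400 reaches the same order under weaker assumptions. At a fixed point, Liu and Wang (2018) proved that SVGD with $m$ features satisfies the $m$ corresponding Stein identities exactly, provided the feature matrix has full rank. For random features they deduced a KSD bound of order $m^{-1/2}\log^{3/2}m$. They left open whether the logarithm is needed and whether the rank condition can be guaranteed.

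**Our Results** We treat the random Fourier features of the Gaussian kernel, which are the random features used by Liu and Wang (2018).

*i*) The rate $m^{-1/2}\log^{3/2}m$ improves to $\exp(-cm^{1/d})$ on $\mathbb R^d$ and to $\exp(-cm^{1/d}\log m)$ on bounded domains. Dissipativity of the target replaces the boundedness and Rademacher complexity assumptions. Approximate fixed points are also covered.

*ii*) The rank condition is far from automatic. For dissipative targets on $\mathbb R^d$ with Lipschitz score, it fails at every fixed point within distance $cm^{1/d}$ of the origin unless $n\ge\exp(cm^{1/d})$.

*iii*) The bounds in *i*) and *ii*) are attained, up to constants in the exponents, by attracting fixed points of SVGD.

Several ingredients have precedents. Fast approximation by kernel features is known for optimized sampling distributions (Bach, 2017), for deterministic frequencies (Dao et al., 2017), and for random frequencies on an interval (Ming and Yu, 2025). Our first step combines polynomial extrapolation (Demanet and Townsend, 2019) with a small-ball argument (Koltchinskii and Mendelson, 2015). Controlling tails through a coercive Stein function goes back at least to Gorham and Mackey (2017). Our construction of fixed points adapts the topological approach to equal-weight designs of Seymour and Zaslavsky (1984) and Kane (2015), and moment obstructions to such designs are classical (see Peled, 2010). For stationary points of the maximum mean discrepancy, Chen et al. (2025) show that a fixed integrand is integrated with error of smaller order than the discrepancy. Our bounds concern the discrepancy itself.

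## 2 Background

We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin.

**Stein Discrepancy** Let $p$ be a positive $C^1$ density on an open set $\mathcal X\subseteq\mathbb R^d$, with score $s=\nabla\log p$. The Stein operator acts on a scalar function $f$ and a vector field $u$ by
$$\mathcal Pf=sf+\nabla f,\qquad \mathcal P^\top u=s^\top u+\nabla^\top u .$$
We use $k(x,y)=e^{-|x-y|^2/2}$. Other fixed bandwidths follow by rescaling. The KSD $\mathbb D_k(q\|p)$ is the maximum of $\mathbb E_q\mathcal P^\top u$ over the unit ball of the $\mathbb R^d$-valued reproducing kernel Hilbert space of $k$. Equivalently,
$$\mathbb D_k^2(q\|p)=\mathbb E_{\omega\sim\mathcal N(0,I)}|G(\omega)|^2,\qquad G(\omega)=\mathbb E_q\big[(s(x)+i\omega)e^{i\omega^\top x}\big].\tag{1}$$

**Random Feature SVGD** Draw $\omega_\ell\sim\mathcal N(0,I)$ and $b_\ell\sim\mathrm{Unif}[0,2\pi]$ independently, and put $\phi_\ell(x)=\sqrt2\cos(\omega_\ell^\top x+b_\ell)$ for $\ell\le m$. Let $q$ be the empirical measure of $X=(x_1,\dots,x_n)\in\mathcal X^n$. In continuous time, SVGD with the kernel $\frac1m\sum_\ell\phi_\ell(x)\phi_\ell(y)$ is
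$$\dot x_i=\frac1m\sum_{\ell=1}^m\theta_\ell(X)\phi_\ell(x_i),\qquad \theta_\ell(X)=\mathbb E_q\mathcal P\phi_\ell=\sqrt2\,\mathrm{Re}\big(e^{ib_\ell}G(\omega_\ell)\big).\tag{2}$$

**Moment Matching** Define the residual $\eta=\max_\ell|\theta_\ell(X)|$. A fixed point of (2) has *full rank* if the $m\times n$ matrix $[\phi_\ell(x_i)]$ has rank $m$, and then $\eta=0$. For general random features whose Stein transforms are uniformly bounded and have Rademacher complexity $O(m^{-1/2})$, Liu and Wang (2018) show that with probability $1-\delta$,
$$\mathbb D_k(q\|p)\le C\Big(\eta^2+\frac{\log^3m+\log(1/\delta)}{m}\Big)^{1/2}.\tag{3}$$

## 3 Exponentially Accurate Moment Matching

Section 3.1 gives the improved bound. Section 3.2 shows how many particles the rank condition requires. Section 3.3 constructs fixed points that attain both bounds. All proofs are in the appendix.

### 3.1 Bound for Random Fourier Features

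We first explain the idea. By (2), moment matching imposes $m$ random linear conditions on $G$. This is enough to control polynomials of degree $K\asymp m^{1/d}$, so the Taylor coefficients of $G$ are bounded by its Taylor remainder. The remainder involves high moments of the particles, which are not known in advance. However, the Taylor coefficients are, up to factorials, the errors in Stein's identity for monomials, and for a dissipative target these errors control the moments. The two estimates close on each other. They force the particles to have sub-Gaussian moments up to order $K$, and then force $G$ to be exponentially small for $|\omega|\le c\sqrt K$.

**Assumption 3.1.** There are $\alpha,\beta>0$ such that $x^\top s(x)\le\beta-\alpha\big(|x|^2+|s(x)|\big)$ for all $x\in\mathcal X$.

This holds if $s$ grows at most linearly and $x^\top s\le C-c|x|^2$, as for finite Gaussian mixtures. It also holds if $0\in\mathcal X$ and $p=e^{-U}$ is strongly log-concave, or log-concave with bounded support. Indeed, for small $a>0$ convexity gives $x^\top\nabla U\ge a|\nabla U|+U(x)-\max_{\mathbb B_a}U$.

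Below, $c,C>0$ depend only on $d,\alpha,\beta$ and, in statements about bounded $\mathcal X$, on $\sup_{\mathcal X}|x|$. They may change from line to line.

**Theorem 3.2.** *Let Assumption 3.1 hold. Let $K$ be an even integer and $r$ a real number with $1\le r\le c\sqrt K$ and $K^d\le cme^{-r^2/2}$. With probability at least $1-\exp(-cme^{-r^2/2})$, for all $n$ and all $X\in\mathcal X^n$ with $\max_i\langle x_i\rangle\le cK/r$,*
$$\mathbb D_k(q\|p)\le\Big(\frac{C\sqrt K}{r}\Big)^K\eta+Ce^{-cK}.$$
*If $\mathcal X$ is bounded, the last term can be replaced by $(C/\sqrt K)^K$.*

**Corollary 3.3.** *Let Assumption 3.1 hold and $m\ge C$.*

1. *With probability at least $1-e^{-cm}$, every full-rank fixed point with $\max_i|x_i|\le cm^{1/d}$ satisfies*
$$\mathbb D_k(q\|p)\le\exp(-cm^{1/d}).$$
2. *If $\mathcal X$ is bounded, then with the same probability every full-rank fixed point satisfies*
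$$\mathbb D_k(q\|p)\le\exp(-cm^{1/d}\log m).$$
3. *If $\mathcal X$ is bounded and $a>0$ is fixed, then with probability tending to one, every $X$ with $\eta\le m^{-a}$ satisfies $\mathbb D_k(q\|p)\le m^{-a+o(1)}$, uniformly in $X$.*

**Remark** The bound (3) stops improving once $\eta$ reaches $m^{-1/2}$. Part 3 shows that on bounded domains the KSD follows the residual to every polynomial accuracy. Allowing an unbounded score is essential here: by Lemma B.1, if both the domain and the score are bounded, the Gaussian KSD is bounded away from zero.

### 3.2 The Rank Condition Requires Many Particles

It is tempting to expect full rank as soon as $n\ge m$. In fixed dimension this is false, because equally weighted particles cannot reproduce a Gaussian tail to the accuracy that Corollary 3.3 demands.

**Theorem 3.4.** *Let $\mathcal X=\mathbb R^d$, let Assumption 3.1 hold, and suppose $|s(x)|\le\beta\langle x\rangle$. For $m\ge C$, with probability at least $1-e^{-cm}$, every full-rank fixed point with $\max_i|x_i|\le cm^{1/d}$ has $n\ge\exp(cm^{1/d})$.*

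Liu and Wang (2018) observed full rank at $n=m$, in experiments that include dimension $d=100$. There is no conflict, since the theorem concerns large $m$ with $d$ fixed.

### 3.3 Attracting Fixed Points Attain the Bounds

Call a full-rank fixed point $X^*$ *attracting* if, for every neighborhood of $X^*$, all solutions of (2) that start close enough to $X^*$ converge exponentially fast to a full-rank fixed point in that neighborhood.

**Theorem 3.5.** *For $m\ge C$, the following hold with probability at least $1-3/m$.*

*(a) Let $p=\mathcal N(0,I)$. For every $n\ge\exp(Cm^{1/d})$ there is an attracting full-rank fixed point with*
$$\max_i|x_i|\le Cm^{1/(2d)},\qquad \mathbb D_k(q\|p)\ge\exp(-Cm^{1/d}).$$

*(b) Let $p\propto(1-|x|^2)^2$ on the open unit ball. For every $n\ge Cm^7$ there is an attracting full-rank fixed point with*
$$\mathbb D_k(q\|p)\ge\exp(-Cm^{1/d}\log m).$$

**Remark** Both targets satisfy Assumption 3.1. Hence parts 1 and 2 of Corollary 3.3, and Theorem 3.4, are optimal up to the constants in the exponents. In case (b), take $n=\lceil Cm^7\rceil$. With high probability, SVGD then converges from a nonempty open set of initializations to particles with KSD at most $\exp(-cn^{1/(7d)}\log n)$. We have not optimized the exponent $7$.

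## 4 Conclusion

For random Fourier features, Stein moment matching behaves like polynomial quadrature of degree $m^{1/d}$. This accounts both for its exponential accuracy and for the number of equally weighted particles it needs. Our results are for fixed dimension and bandwidth. Unlike (3), they use the Fourier structure of the features. They also do not say that SVGD reaches a full-rank fixed point from an arbitrary initialization, and describing the basins of these points remains open.

## A Proof of Theorem 3.2 and Corollary 3.3

For a polynomial $P=\sum_\nu a_\nu x^\nu$ with scalar or vector coefficients, write $\|P\|_*=\sum_\nu|a_\nu|$. This norm is submultiplicative on scalar polynomials.

The Remez inequality of Brudnyi and Ganzburg (1973) states that a real polynomial of degree at most $K$ satisfies $\sup_{\mathbb B_1}|P|\le(4d|\mathbb B_1|/|S|)^K\sup_S|P|$ for every $S\subseteq\mathbb B_1$ of positive volume $|S|$. Expanding in Chebyshev polynomials on an inscribed cube gives $\|P\|_*\le C^K\sup_{\mathbb B_1}|P|$. Treating real parts, imaginary parts and coordinates separately, we obtain for $K\ge1$
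$$\|P\|_*\le(C/|S|)^K\sup_S|P|,\qquad \|P\|_*\le C^K\int_{\mathbb B_{1/2}}|P|.\tag{4}$$
The second bound follows from the first, with $S$ the part of $\mathbb B_{1/2}$ where $|P|$ is at most twice its mean.

**Lemma A.1.** *Let $r,K\ge1$ and $K^d\le cme^{-r^2/2}$. With probability at least $1-\exp(-cme^{-r^2/2})$, every $\mathbb C^d$-valued polynomial $P$ of degree at most $2K$ satisfies*
$$\|P(r\,\cdot)\|_*\le C^K\max_{\ell:\,|\omega_\ell|\le r}\big|\mathrm{Re}\big(e^{ib_\ell}P(\omega_\ell)\big)\big|.$$

*Proof.* It suffices to treat scalar $P$ with $\|P(r\,\cdot)\|_*=1$. By (4), there is a constant $C_0$ such that $|P|\ge C_0^{-K}$ on at least half of $\mathbb B_r$. For each $\omega$, at least a third of the phases $b$ satisfy $\mathrm{Re}(e^{ib}P(\omega))\ge|P(\omega)|/2$. So the set
$$\big\{(\omega,b):\ \mathrm{Re}(e^{ib}P(\omega))-C_0^{-K}/2\ge0\big\}$$
has probability at least $1/6$ under the uniform law $\upsilon$ on $\mathbb B_r\times[0,2\pi]$.

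These are nonnegativity sets of functions in a real vector space of dimension at most $CK^d$, so their VC dimension is at most $CK^d$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $N\ge C'K^d$ independent draws from $\upsilon$ meet all of them, except with probability $e^{-cN}$.

The law of $(\omega_\ell,b_\ell)$ is a mixture that gives weight $ce^{-r^2/2}$ to $\upsilon$. By Chernoff's bound, at least $cme^{-r^2/2}$ features come from this component, except with probability $\exp(-cme^{-r^2/2})$. ∎

For a finitely supported probability measure $q$ on $\mathcal X$, define
$$\mu_\nu=\mathbb E_q\mathcal Px^\nu,\qquad P_N(\omega)=\sum_{|\nu|<N}\frac{(i\omega)^\nu}{\nu!}\mu_\nu,\qquad M_j=\mathbb E_q\big[(1+|s|)\langle x\rangle^j\big].$$
Put $\varrho_j=\sqrt j$. When $\mathcal X$ is bounded, we may instead put $\varrho_j=1$.

**Lemma A.2.** *For $N\ge1$ and even $j\ge2$,*
$$|G(\omega)-P_N(\omega)|\le(C|\omega|/N)^NM_N,\tag{5}$$
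$$M_j\le(C\varrho_j)^j+C^j\max_{|\nu|\le j+1}|\mu_\nu|.\tag{6}$$

*Proof.* Let $R(t)=e^{it}-\sum_{l<N}(it)^l/l!$, so that $G-P_N=\mathbb E_q\mathcal P[R(\omega^\top x)]$. For real $t$ we have $|R(t)|\le|t|^N/N!$ and $|R'(t)|\le|t|^{N-1}/(N-1)!$. This gives (5).

The field $u=\langle x\rangle^jx$ is a polynomial of degree $j+1$ with $\|u\|_*\le C^j$, and $\mathcal P^\top u\le\langle x\rangle^j(x^\top s+d+j)$. By Assumption 3.1,
$$\alpha(1+|s|)\langle x\rangle^j\le-\mathcal P^\top u+\langle x\rangle^j\big(\alpha+\beta+d+j-\alpha|x|^2\big).$$
The last term is positive only when $|x|^2\le Cj$, so it is at most $(C\varrho_j)^j$ on $\mathcal X$. Taking $\mathbb E_q$ gives (6). ∎

*Proof of Theorem 3.2.* We work on the event of Lemma A.1. The constants $C$ below do not depend on the small constant $c$ in the hypotheses, which is chosen last. In particular we may assume $K\ge4$.

By (2), (5) and Lemma A.1,
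$$\|P_N(r\,\cdot)\|_*\le C^K\big(\eta+(r/K)^NM_N\big),\qquad N\in\{K,2K\}.\tag{7}$$
For $|\nu|\le K+1$ we have
$$|\mu_\nu|\le\nu!\,r^{-|\nu|}\|P_{2K}(r\,\cdot)\|_*\le(CK/r)^K\|P_{2K}(r\,\cdot)\|_*.$$
Inserting this and (7) into (6) with $j=K$ gives
$$M_K\le(C\varrho_K)^K+(CK/r)^K\eta+(Cr/K)^KM_{2K}.$$
The condition on the particles gives $M_{2K}\le(cK/r)^KM_K$. For small $c$, the last term is therefore at most $M_K/2$, and
$$M_K\le(C\varrho_K)^K+(CK/r)^K\eta.$$

Substitute this into (7) and (5) with $N=K$. For $t=\max(r,|\omega|)$ we have $|P_K(\omega)|\le(t/r)^K\|P_K(r\,\cdot)\|_*$. Hence, for a constant $C_1\ge1$,
$$\|P_K(r\,\cdot)\|_*\le C_1^K\eta+(C_1r\varrho_K/K)^K,\tag{8}$$
$$|G(\omega)|\le(C_1t/r)^K\eta+(C_1t\varrho_K/K)^K.\tag{9}$$

If $\mathcal X$ is bounded, take $\varrho_K=1$. The claim follows from (1), (9) and $(\mathbb E\,t^{2K})^{1/2}\le(C\sqrt K)^K$.

In general, take $\varrho_K=\sqrt K$ and $t_0=\sqrt K/(eC_1)$. For small $c$ we have $r\le t_0$. When $|\omega|\le t_0$, (9) gives $|G(\omega)|\le(\sqrt K/r)^K\eta+e^{-K}$. Next, (6) with $j=2$ and (8) give
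$$\mathbb E_q|s|\le M_2\le C+C\|P_K(r\,\cdot)\|_*\le C+C^K\eta .$$
So $|G(\omega)|\le C+C^K\eta+|\omega|$ for every $\omega$. By the Gaussian tail bound, the region $|\omega|>t_0$ contributes at most $Ce^{-cK}+C^K\eta$ to $\mathbb D_k$. ∎

*Proof of Corollary 3.3.* For parts 1 and 2 we have $\eta=0$. Take $r=1$ and the largest admissible even $K$, so that $K\asymp m^{1/d}$.

For part 3, take an even $K\sim3a\log m/\log\log m$ and $r=c\sqrt K$. Then
$$e^{-r^2/2}=m^{-o(1)},\qquad (C\sqrt K/r)^K=m^{o(1)},\qquad (C/\sqrt K)^K=m^{-3a/2+o(1)}.$$
In parts 2 and 3, the condition on the particles is automatic because $K/r\to\infty$. ∎

## B Proof of Theorem 3.4

**Lemma B.1.** *If $|x|\le B$ and $|s(x)|\le B'$ on the support of $q$, then $\mathbb D_k(q\|p)\ge\exp\big(-(2B+B'+1)^2/2\big)$.*

*Proof.* Let $e_1$ be the first coordinate vector and $t=B+B'+1$. The field $u=k(\cdot,te_1)e_1$ has unit norm. On the support of $q$,
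$$\mathcal P^\top u=\big(t+e_1^\top(s-x)\big)k(x,te_1)\ge e^{-(t+B)^2/2}.\qquad∎$$

*Proof of Theorem 3.4.* Take $r=1$ and $K\asymp m^{1/d}$ as in Corollary 3.3, and let $B=\max_i\langle x_i\rangle$. Lemma B.1 and Theorem 3.2 give $e^{-CB^2}\le Ce^{-cK}$. Hence $B^2\ge cK$ for large $m$.

Since $\eta=0$, (8) gives $|\mu_\nu|\le K^{K/4}(C_1/\sqrt K)^K\le1$ for $|\nu|\le K/4$ and large $m$. By (6), for even $j$ with $2\le j\le K/4-1$,
$$B^j/n\le M_j\le(Cj)^{j/2}.$$
Thus $n\ge(cK/j)^{j/2}$. Choosing $j$ close to a small constant multiple of $K$ gives $n\ge e^{cK}$. ∎

## C Proof of Theorem 3.5

Lemma A.1 says that the features control polynomials of degree $cm^{1/d}$. We first prove a converse: their span consists almost of polynomials of degree $Cm^{1/d}$. We then prove an existence lemma for equal weights and a lower bound on the ball, and combine the three.

### C.1 Three Lemmas

Let $L=\lceil m^{1/d}\rceil$ and $\Xi=\{\pm\omega_\ell:\ell\le m\}$. For an integer $A\ge0$, let $\mathcal E_A$ be the space of functions
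$$F(x)=Q_0(x)+\sum_{\xi\in\Xi}Q_\xi(x)e^{i\xi^\top x},$$
where the $Q$'s are complex polynomials with $\deg Q_0<AL$ and $\deg Q_\xi\le4$. When $A=0$ we set $Q_0=0$. Write $I(F)=\int_{\mathbb B_{1/2}}|F|$.

**Lemma C.1.** *For large $m$ there is an event of probability at least $1-3/m$ on which $\max_\ell|\omega_\ell|\le\log m$ and the following holds. For each $A$ there is an integer $C_A$ such that, if $m$ is large in terms of $A$ and $d$, and $N=C_AL$, then every $F\in\mathcal E_A$ and its Taylor polynomial $T$ at $0$ of degree less than $N$ satisfy*
$$\sum_{\xi\in\Xi}\|Q_\xi\|_*\le m^NI(F),\qquad |F(x)-T(x)|\le I(F)\big(\langle x\rangle N^{-2/3}\big)^N\quad(x\in\mathbb R^d).\tag{10}$$

*Proof.* Fix $\ell$ and condition on the other frequencies. By a dimension count, some real polynomial $P$ of degree at most $L'=2dL$ with $\|P\|_*=1$ vanishes at $\pm\omega_{\ell'}$ for all $\ell'\ne\ell$. Apply (4) to $P((\log m)\,\cdot)$. It shows that the part of $\mathbb B_{\log m}$ where $|P|\le m^{-3L'}$ has volume at most $Cm^{-3}\log^dm$. So, except with probability $3m^{-2}$, the point $\xi=\omega_\ell$ satisfies
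$$|\xi|\le\log m,\qquad|\xi_1|\ge m^{-2},\qquad|P(\xi)|\ge m^{-3L'}.$$
Our event is that this holds for all $\ell$. Define
$$S_\xi(y)=\frac{P(y)}{P(\xi)}\cdot\frac{y_1+\xi_1}{2\xi_1}\cdot\Big(\frac{y_1}{\xi_1}\Big)^{AL},\qquad S_{-\xi}(y)=S_\xi(-y).$$
For each $\xi\in\Xi$, the polynomial $S_\xi$ equals $1$ at $\xi$ and vanishes on the rest of $\Xi$.

Put $H_\xi=1-(1-S_\xi^5)^5$. Then $H_\xi-1$ vanishes to order five at $\xi$, and $H_\xi$ vanishes to order five on $\Xi\setminus\{\xi\}$. Also $H_\xi$ is divisible by $y_1^{AL}$. Since $H(-i\nabla)[Qe^{i\zeta^\top x}]=e^{i\zeta^\top x}H(\zeta-i\nabla)Q$, it follows that
$$Q_\xi=e^{-i\xi^\top x}H_\xi(-i\nabla)F.$$
Here $\deg H_\xi=O(L)$ and $\|H_\xi\|_*\le m^{O(L)}$, with constants depending on $A$ and $d$. Differentiate this identity up to four times at $0$, and use $|\partial^\nu F(0)|\le\nu!\|T\|_*$ for $|\nu|<N$. We obtain an integer $A'>A$, depending only on $A$ and $d$, such that
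$$\sum_\xi\|Q_\xi\|_*\le m^{A'L}\|T\|_*\qquad\text{whenever }N>A'L.$$

Take $N=8dA'L$, so that $m^{A'L}\le N^{N/8}$. For $|\nu|\le4$, the Taylor remainder of $x^\nu e^{i\xi^\top x}$ is at most $(C\langle x\rangle\log m/N)^N$, and $Q_0$ has no remainder. Hence, for large $m$,
$$|F-T|\le\|T\|_*(\langle x\rangle N^{-3/4})^N .$$
By (4), $\|T\|_*\le C^NI(F)+(CN^{-3/4})^N\|T\|_*$, so $\|T\|_*\le2C^NI(F)$. Both parts of (10) follow for large $m$. ∎

The next lemma is a variant of the design theorem of Kane (2015) that allows some of the points to be prescribed.

**Lemma C.2.** *Let $\mathcal Y$ be a closed ball and $V$ a $v$-dimensional space of real continuous functions on $\mathcal Y$. Suppose $\max_{\mathcal Y}|f|\le\kappa\max_{\mathcal Y}f$ for all $f\in V$. Given $z_1,\dots,z_m\in\mathcal Y$ and an integer $n'\ge2\kappa(m+2v)$, there are $y_1,\dots,y_{n'}\in\mathcal Y$, taking at most $2v+1$ distinct values, such that*
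$$\sum_{i\le m}f(z_i)+\sum_{i\le n'}f(y_i)=0\qquad\text{for all }f\in V.$$

*Proof.* Give $V$ the supremum norm and $V^*$ the dual norm. The evaluations $\delta_y$ have norm at most one. Choose $a_1,\dots,a_J\in\mathcal Y$ whose evaluations form a $1/(2\kappa)$-net of all evaluations. Then $\max_jf(a_j)\ge\|f\|/(2\kappa)$ for all $f\in V$. By separation, the polytope $\mathrm{conv}\{\delta_{a_j}\}$ contains the closed ball $W\subset V^*$ of radius $1/(2\kappa)$.

Triangulate this polytope without adding vertices. Barycentric coordinates express each $\Lambda\in W$ as a convex combination $\sum_j\lambda_j(\Lambda)\delta_{a_j}$. The $\lambda_j$ are continuous, and at most $v+1$ of them are nonzero at any $\Lambda$.

Let $Y_\Lambda:[0,1]\to\mathcal Y$ take the values $a_1,\dots,a_J$ on consecutive intervals of lengths $\lambda_1(\Lambda),\dots,\lambda_J(\Lambda)$. Let $y_i(\Lambda)\in\mathcal Y$ be the mean of $Y_\Lambda$ on $[(i-1)/n',i/n']$. These points depend continuously on $\Lambda$. Since $Y_\Lambda$ has at most $v$ jumps, they take at most $2v+1$ values, and
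$$e(\Lambda):=\sum_i\delta_{y_i(\Lambda)}-n'\Lambda=\sum_i\Big(\delta_{y_i(\Lambda)}-n'\int_{(i-1)/n'}^{i/n'}\delta_{Y_\Lambda(t)}\,dt\Big)$$
has norm at most $2v$. The continuous map $\Lambda\mapsto-\big(e(\Lambda)+\sum_i\delta_{z_i}\big)/n'$ therefore sends $W$ into itself. A fixed point, given by Brouwer's theorem, yields the required points. ∎

**Lemma C.3.** *Let $p\propto(1-|x|^2)^2$ on the open unit ball. Every probability measure $q$ on this ball supported on at most $J\ge2$ points satisfies $\mathbb D_k(q\|p)\ge\exp(-CJ^{1/d}\log J)$.*

*Proof.* Let $N=\lceil C_2J^{1/d}\rceil$ with $C_2$ large. Some real polynomial $T$ of degree at most $N$ with $\|T\|_*=1$ vanishes on the support of $q$. We have $\|T^2\|_*\le1$, and $\mathbb E_pT^2\ge C^{-N}$ by (4). So the moment errors $\varepsilon_j=\max_{|\nu|\le j}|\mathbb E_qx^\nu-\mathbb E_px^\nu|$ satisfy $\varepsilon_{2N}\ge C^{-N}$.

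Let $\bar\mu=\max_{|\nu|\le2N+1}|\mu_\nu|$. For $1\le j=|\nu|\le2N$, take $u=\nabla x^\nu-jx^\nu x$. Since $s=-4x/(1-|x|^2)$,
$$\mathcal P^\top u=\Delta x^\nu-j(j+d+4)x^\nu .$$
Moreover $\mathbb E_p\mathcal P^\top u=0$, $|\mathbb E_q\mathcal P^\top u|\le j(d+1)\bar\mu$ and $\|\Delta x^\nu\|_*\le j^2$. Thus $\varepsilon_j\le\varepsilon_{j-1}+\bar\mu$. As $\varepsilon_0=0$, we get $\bar\mu\ge C^{-N}$. With $K=6N$, this gives
$$\|P_K\|_*\ge\bar\mu/(2N+1)!\ge C^{-N}N^{-2N}.$$

On the other hand, (1), (4) and (5) give $\|P_K\|_*\le C^K(\mathbb D_k+K^{-K}M_K)$. By (6), $M_K\le C^KM_2\le C^K(1+\|P_K\|_*)$. For large $K$, the term containing $\|P_K\|_*$ can be absorbed, leaving $\|P_K\|_*\le C^K(\mathbb D_k+K^{-K})$. Since $K^{-K}\le N^{-6N}$, the two bounds give $\mathbb D_k\ge C^{-N}N^{-2N}$ when $C_2$ is large. ∎

### C.2 Construction of the Fixed Points

We work on the event of Lemma C.1. Put $\chi=1$ in case (a) and $\chi=(1-|x|^2)^2$ in case (b). In both cases $\chi$, $\chi s$ and $\chi\nabla s$ are polynomials of degree at most four. Fix an integer $A\ge5$, depending only on $d$, which is chosen in Section C.3. Define
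$$V=\{f\text{ real}:\ \chi f\in\mathcal E_A,\ \mathbb E_pf=0\}.$$
Then $\dim V\le Cm$, and by Stein's identity $V$ contains every coordinate of every $\mathcal P\phi_\ell$.

Write $\|\cdot\|_t$ for the norm of $L^t(p)$. We will find a closed ball $\mathcal Y\subset\mathcal X$ and a number $\kappa$ such that, for all $f\in V$,
$$\mathbb E_p\big[|f|\mathbf 1_{\mathcal Y^c}\big]\le\tfrac14\|f\|_1,\qquad\max_{\mathcal Y}|f|\le\tfrac\kappa4\|f\|_1.\tag{11}$$
Let $F=\chi f$, and let $N$ and $T$ be as in Lemma C.1. Note that $I(F)\le C\|f\|_1$.

*Case (a).* For the orthonormal Hermite polynomials $h_\nu$, Mehler's formula gives
$$\sum_\nu4^{-|\nu|}h_\nu(x)^2=(16/15)^{d/2}e^{|x|^2/5}.$$
By Cauchy–Schwarz, $|T(x)|\le C2^Ne^{|x|^2/10}\|T\|_2$, and hence $\|T\|_4\le C2^N\|T\|_2$. Hölder's inequality $\|T\|_2^3\le\|T\|_1\|T\|_4^2$ then gives $\|T\|_2\le C4^N\|T\|_1$.

Since $\langle x\rangle^N\le(C\sqrt N)^Ne^{|x|^2/10}$, (10) gives $|f-T|\le e^{|x|^2/10}\|f\|_1$ for large $m$. In particular $\|T\|_1\le C\|f\|_1$, and so
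$$|f(x)|\le C^Ne^{|x|^2/10}\|f\|_1 .$$
Thus (11) holds with $\mathcal Y=\mathbb B_{C\sqrt N}$ and $\kappa=\exp(Cm^{1/d})$.

*Case (b).* Markov's inequality on the ball, $\sup|\nabla T|\le N^2\sup|T|$, implies $\sup_{\mathbb B_1}|T|\le CN^{2d}\int_{\mathbb B_1}|T|$. By (10), $\sup_{\mathbb B_1}|F-T|\le\|f\|_1$ for large $m$. Also $\int_{\mathbb B_1}|F|$ is a constant multiple of $\|f\|_1$. Hence $\sup_{\mathbb B_1}|F|\le Cm^2\|f\|_1$.

Take $\mathcal Y=\mathbb B_{1-c/m^2}$ with $c$ small enough for the first part of (11). Since $\chi\ge cm^{-4}$ on $\mathcal Y$, the second part holds with $\kappa=Cm^6$.

*The particles.* In both cases $\mathbb E_pf=0$, so the positive part of $f$ has mean $\|f\|_1/2$. By (11),
$$\max_{\mathcal Y}f\ge\|f\|_1/4\ge\max_{\mathcal Y}|f|/\kappa .$$
The frequencies $\pm\omega_\ell$ are distinct, so the $\phi_\ell$ are linearly independent on $\mathcal Y$. Choose $z_1,\dots,z_m\in\mathcal Y$ with $[\phi_\ell(z_i)]$ invertible. For every $n\ge C\kappa m$, Lemma C.2 completes them to $X^*\in\mathcal Y^n$ with $\mathbb E_qf=0$ for all $f\in V$.

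Thus $X^*$ is a full-rank fixed point with at most $Cm$ distinct locations. The lower bounds on its KSD follow from Lemma B.1 in case (a) and Lemma C.3 in case (b).

### C.3 The Fixed Points Are Attracting

For $\theta\in(\mathbb R^d)^m$, put
$$u_\theta=\sum_\ell\theta_\ell\phi_\ell,\qquad\psi_\theta=u_\theta^\top\nabla(\mathcal P^\top u_\theta).$$
Along (2), the vector $\theta=\theta(X)$ satisfies
$$\frac{d}{dt}\frac{|\theta|^2}{2}=\frac1m\mathbb E_q\psi_\theta.\tag{12}$$
We show that the quadratic form $\theta\mapsto\mathbb E_q\psi_\theta$ is negative definite at $X^*$. Let $|\theta|=1$.

Integration by parts gives $\mathbb E_p\psi_\theta=-\mathbb E_p(\mathcal P^\top u_\theta)^2$. In case (b) there is no boundary term, because $p$ and $\nabla p$ vanish on the sphere. The function $F=\chi\mathcal P^\top u_\theta$ lies in $\mathcal E_0$, with
$$Q_{\omega_\ell}=2^{-1/2}e^{ib_\ell}\chi\,(s+i\omega_\ell)^\top\theta_\ell .$$
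The linear part of $\chi s$ is $-x$ or $-4x$, and $\chi$ has no linear part. So $\sum_\xi\|Q_\xi\|_*\ge1/2$. The first part of (10), applied to $\mathcal E_0$, now gives
$$\mathbb E_p\psi_\theta\le-c\,I(F)^2\le-m^{-C_3L},$$
where the positive integer $C_3$ depends only on $d$. We choose $A=8dC_3$.

The function $\chi\psi_\theta$ is a sum of at most $4m^2$ terms $Q(x)e^{i\zeta^\top x}$ with $\deg Q\le4$, $\|Q\|_*\le C\log^2m$ and $|\zeta|\le2\log m$. Its Taylor polynomial $T_\theta$ of degree less than $AL$ therefore satisfies
$$|\psi_\theta-T_\theta/\chi|\le\frac{m^3}{\chi}\Big(\frac{C\langle x\rangle\log m}{AL}\Big)^{AL}.$$
On $\mathcal Y$ we have $\langle x\rangle\le C\sqrt L$ and $1/\chi\le Cm^4$. Also $\mathbb E_p[\langle x\rangle^{AL}/\chi]\le(C\sqrt L)^{AL}$. So for large $m$, the right side has mean at most $L^{-AL/4}\le m^{-2C_3L}$ under both $q$ and $p$.

Since $T_\theta/\chi-\mathbb E_p[T_\theta/\chi]\in V$, the function $T_\theta/\chi$ has the same mean under $q$ and $p$. Hence, at $X^*$,
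$$\mathbb E_q\psi_\theta\le-m^{-C_3L}+2m^{-2C_3L}<0 .$$

By continuity, on any sufficiently small closed ball about $X^*$ the feature matrix has full rank and the quadratic form is uniformly negative definite. While a solution stays in this ball, $|\theta|$ decays exponentially by (12). By (2), its path length is then at most a fixed multiple of $|\theta(X(0))|$. Since $\theta(X^*)=0$, a solution that starts close enough to $X^*$ never leaves the ball, and it converges exponentially fast to a full-rank fixed point in it. ∎
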